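# High-Dimensional Classification with Modular Structures of Unbounded Size and Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theory for classification with a modular (compositional) conditional probability usually fixes the number of modules, and with it the number of features that matter. We remove this restriction. Call the sum of the coordinatewise Lipschitz constants of a module its *gain*. If every module has a fixed number $t$ of inputs and gain at most one, then the class of all compositions on $d$ features, of any depth and width, has fat-shattering dimension at most $\exp\{L_t\log^2(2/\varepsilon)\}\log d$. Classification from $n$ samples can be consistent uniformly over this class and over all feature distributions exactly when $\log d=o(n)$. The threshold one is sharp: with any larger gain, a tree on $d$ features requires a power of $d$ samples. For modules of gain at most one and Hölder smoothness $\beta>1$, we determine the minimax excess risk under Tsybakov noise up to a factor $n^{o(1)}$. This holds when $n\le d\le e^n$, the depth lies between $\log_tn$ and $\exp\{o(\sqrt{\log n})\}$, and the Hölder radius and noise constant are not too small. We make no claim of computational efficiency.

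## 1. Introduction

A basic question in high-dimensional classification is which structural assumptions allow the number of features to be exponential in the sample size. For Gaussian populations, sparsity is such an assumption [5]. For non-Gaussian data, a standard candidate is the modular structure of [13, 14], in which the conditional class probability is a composition of functions of few variables. Zhang, Shi and Zhou [18] obtained optimal classification rates for this model in fixed dimension, and Wang and Shang [17] studied it when the dimension $d$ grows exponentially. Both papers fix the depth, and in [17] this means that only boundedly many features affect the label. A hierarchy of bounded fan-in that reads all $d$ features has depth at least of order $\log d$, and at least of order $d$ unknown modules. We ask whether such a hierarchy can be learned from far fewer than $d$ observations.

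Let $(\boldsymbol X,Y)\in[0,1]^d\times\{-1,1\}$ have law $\theta$, and write $\eta_\theta(\boldsymbol x)=\mathbb P_\theta(Y=1\mid\boldsymbol X=\boldsymbol x)$. For a function $f$, let $C_f$ be the classifier that equals $1$ where $f\ge1/2$ and $-1$ elsewhere. The Bayes classifier $C_\theta^*=C_{\eta_\theta}$ minimizes $R_\theta(C)=\mathbb P_\theta(C(\boldsymbol X)\ne Y)$. For a classifier $\widehat C$ built from $n$ independent observations, put
$$\mathcal E_\theta(\widehat C)=\mathbb E[R_\theta(\widehat C)-R_\theta(C^*_\theta)],\qquad \mathcal M_n(\mathcal G)=\inf_{\widehat C}\sup_{\theta\in\Theta(\mathcal G)}\mathcal E_\theta(\widehat C).$$
Here $\Theta(\mathcal G)$ consists of the laws with $\eta_\theta\in\mathcal G$ that satisfy the noise condition of Section 2.2. The distribution of $\boldsymbol X$ is otherwise arbitrary.

Two methods are available for deep compositions. The first approximates each module separately, and so pays for the number of modules or exponentially for the depth [12, 13, 14]; see [8] for norm-constrained networks on compositional graphs. The second applies a contraction inequality layer by layer [4]. For a fixed scalar activation and weight rows of $\ell_1$ norm at most one, Golowich, Rakhlin and Shamir [7] obtained in this way a Rademacher complexity of order $\sqrt{(q+\log d)/n}$ at depth $q$. For multivariate modules, the vector contraction inequality [10] loses a constant factor in every layer, which amounts to a power of $d$ at depth $\log d$. To our knowledge, no sample complexity of order $d^{o(1)}$ was known for a complete tree of unknown multivariate modules whose influence does not decay with depth.

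We show that the gain, rather than the size of the structure, decides the question. At gain one, $O(\log d)$ observations suffice for every fixed accuracy, whatever the depth, width and wiring. Above gain one this fails. For smooth modules of gain one, in the ranges given in the abstract, the minimax risk with noise exponent $\alpha$ is
$$n^{o(1)}\Big\{n^{-\frac{\beta(\alpha+1)}{\beta(\alpha+2)+t}}+\Big(\frac{\log d}{n}\Big)^{\frac{\alpha+1}{\alpha+4}}\Big\}.\tag{1}$$
The first term is the rate for a single module. The second is the price of all the other modules and features together.

The proofs rest on two ways of changing every module at once without letting the errors accumulate. The first reduces any structure to $O(\varepsilon^{-2})$ nonlinear layers. The second replaces multivariate modules by scalar contractions, given a coarse approximation of their inputs, and returns a strictly finer approximation.

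Section 2 describes the classifier and states the results. Section 3 contains the proofs.

## 2. A modular classifier and its minimax properties

We assume throughout that $d\ge t\ge2$ and $n\ge4$.

### 2.1. The classifier

Let $\mathcal G$ be a class of $[0,1]$-valued functions that is totally bounded in the uniform norm. Given $\varepsilon>0$, fix a finite ordered $\varepsilon$-net $\mathcal G^0\subset\mathcal G$. The following is a data-splitting version of the hybrid procedure of Audibert and Tsybakov [3].

- **Step 1.** Split the sample into its first $\lfloor n/2\rfloor$ observations and the rest.
- **Step 2.** Greedily choose a maximal set $\mathcal S\subset\mathcal G^0$ in which any two functions differ by more than $2\varepsilon$ at some feature vector of the first part.
- **Step 3.** Let $\widehat C_\varepsilon$ be the first rule among $C_f$, $f\in\mathcal S$, with the fewest errors on the second part.

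This is an exhaustive search, used to establish the statistical limits. We do not analyze the hinge-loss network of [17].

### 2.2. Minimax rates in high dimensions

A *module* is a function $g:[0,1]^t\to[0,1]$. Let $\lambda_j(g)$ be its Lipschitz constant in the $j$th variable, uniformly over the other variables. Its *gain* is
$$\kappa(g)=\sum_{j=1}^t\lambda_j(g).$$
This quantity is analogous to Dobrushin's interdependence coefficient [6]. For smooth $g$ it equals $\sum_j\|\partial_jg\|_\infty$.

For $q\ge0$ and $\boldsymbol\kappa=(\kappa_0,\dots,\kappa_q)\in[1,\infty)^{q+1}$, let $\mathcal G(q,\boldsymbol\kappa)$ consist of the functions
$$g_q\circ\cdots\circ g_0,\qquad g_u:[0,1]^{d_u}\to[0,1]^{d_{u+1}},\quad d_0=d,\quad d_{q+1}=1,$$
where each component of $g_u$ is a module of gain at most $\kappa_u$ applied to $t$ coordinates, possibly repeated. The modules, the wiring and the widths $d_1,\dots,d_q$ are unknown and otherwise unrestricted. For $A\ge1$, define
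$$\mathcal G_A=\bigcup\Big\{\mathcal G(q,\boldsymbol\kappa):\ q\ge0,\ \prod_{u=0}^q\kappa_u\le A\Big\}.$$
Thus $\mathcal G_1$ contains all finite compositions of modules of gain at most one. Members of $\mathcal G_A$ are $A$-Lipschitz, so $\mathcal G_A$ is totally bounded.

For $\beta>1$, let $k$ be the largest integer below $\beta$. As in [14, 17], the Hölder norm is the sum of the supremum norms of all partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Let $\mathcal G^\beta(q,\boldsymbol\kappa,K)$ be the subclass of $\mathcal G(q,\boldsymbol\kappa)$ whose modules have Hölder norm at most $K$.

**Assumption 1.** For fixed constants $\alpha\ge0$ and $C_0\ge1$, $\ \mathbb P_\theta(|\eta_\theta(\boldsymbol X)-1/2|\le s)\le C_0s^\alpha$ for all $s>0$.

This is the noise condition of [16]. It is no restriction when $\alpha=0$. Put
$$s_0=\frac{\beta(\alpha+1)}{\beta(\alpha+2)+t},\qquad s_*=\frac{\alpha+1}{\alpha+4}.$$
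We begin with the lower bounds.

**Theorem 2.1.** *Let $\beta>1$, $K\ge3$ and $C_0\ge a^{-\alpha}$, where $a=a(t,\beta)\in(0,1/4]$ is a constant. There is $D_1>0$, depending only on $t,\beta,\alpha$, such that the following hold.*

*(i) $\mathcal M_n(\mathcal G_1)\ge D_1\min\{1,\log d/n\}^{(\alpha+1)/(\alpha+2)}$.*

*(ii) If $n\le d\le e^n$ and $t^{q+1}\ge n$, then for every $\boldsymbol\kappa$,*
$$\mathcal M_n(\mathcal G^\beta(q,\boldsymbol\kappa,K))\ge D_1\Big\{n^{-s_0}+\Big(\frac{\log d}{n\log n}\Big)^{s_*}\Big\}.$$

*(iii) If $\kappa_u=\kappa>1$ for all $u$, there is $c=c(\kappa,\beta)>0$ such that $\mathcal M_n(\mathcal G^\beta(q,\boldsymbol\kappa,K))\ge D_1$ whenever $176n\le\min\{d,e^{cq}\}$.*

A class $\mathcal G$ *$\varepsilon$-shatters* $\boldsymbol x_1,\dots,\boldsymbol x_m$ if there are levels $\tau_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $g\in\mathcal G$ has $\sigma_i(g(\boldsymbol x_i)-\tau_i)\ge\varepsilon$ for all $i$. The largest such $m$ is $\operatorname{fat}_\varepsilon(\mathcal G)$. Our main result bounds it with no reference to depth, width or smoothness.

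**Theorem 2.2.** *There are $L,c>0$, depending only on $t$, such that for all $A\ge1$ and $0<\varepsilon\le1$,*
$$\operatorname{fat}_\varepsilon(\mathcal G_A)\le\exp\{L\log^2(2A/\varepsilon)\}\log d.\tag{2}$$
*If $\log d\le n$, then for a suitable $\varepsilon$, and without any noise condition,*
$$\sup_{\theta:\ \eta_\theta\in\mathcal G_A}\mathcal E_\theta(\widehat C_\varepsilon)\le LA\exp\big\{-c\sqrt{\log(n/\log d)}\big\}.\tag{3}$$

For smooth modules the rate is polynomial.

**Theorem 2.3.** *Let $\beta>1$, $\prod_u\kappa_u\le A$ and $\log d\le n$. There is $D_2$, depending only on $t,\beta,K,A,\alpha,C_0$, such that for a suitable $\varepsilon$,*
$$\sup_{\theta\in\Theta(\mathcal G^\beta(q,\boldsymbol\kappa,K))}\mathcal E_\theta(\widehat C_\varepsilon)\le e^{D_2\log^2(q+2)}(\log n)^{2+\max\{2,t/\beta\}}\Big\{n^{-s_0}+\Big(\frac{\log d}{n}\Big)^{s_*}\Big\}.$$
*The bound still holds if each input of a module may be any convex combination of the outputs of the preceding layer.*

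By Theorems 2.1(i) and 2.2, for fixed $t$ and $A$, uniformly consistent classification over $\mathcal G_A$ is possible if and only if $\log d=o(n)$. Theorems 2.1(ii) and 2.3 give (1) when $\log q=o(\sqrt{\log n})$.

As an example, take the complete $t$-ary tree with $d=t^{q+1}$ leaves and $(d-1)/(t-1)$ unrelated unknown modules. The functions used to prove Theorem 2.1 can all be computed on this tree. Suppose that $n\le d\le\exp\{(\log n)^B\}$ for a fixed $B$, and that $t\ge2\beta$. At gain one, the minimax risk is $n^{-s_0+o(1)}$, the same as for a single module. At any fixed gain above one, it is bounded away from zero once $d$ exceeds a fixed power of $n$.

We close this section with comments on the assumptions.

*Bounded fan-in is needed.* The cube $\{0,1\}^d$ contains exponentially many points at mutual Hamming distance at least $d/4$. Any assignment of the values $1/2\pm1/8$ to these points extends to a function that is $1/d$-Lipschitz in each variable. So Theorem 2.2 does not follow from the Lipschitz property of the composite function.

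*The gain cannot be replaced by the Lipschitz constant for the maximum norm.* The module $\max\{y_1,y_2\}$ has constant one in that norm, and its compositions $1/2$-shatter the $d$ unit vectors.

*Fixed structures are included.* The classes of [17] with smoothness at least one in every layer lie in some $\mathcal G_A$, after an affine rescaling of the hidden variables. When $q$ is fixed, $t>2\beta>2$ and $\log d=n^\xi$ with $0<\xi<1$, the bound of Theorem 2.3 is polynomially smaller than $(\log d/n)^{s_0}$. The lower bound of that order stated in [17, Theorem 2.1] therefore cannot hold in this range. We use no result of that paper.

*One gap remains.* We do not know whether the factor $\exp\{L\log^2(2A/\varepsilon)\}$ in (2) can be made polynomial. In particular, we do not claim that the rate (3) is optimal.

The following result explains why depth does not appear in Theorem 2.2. Let $\mathcal D$ be the set of modules of gain at most one, and define
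$$\mathcal A_0=\operatorname{conv}\{x_j,1-x_j:j\le d\},\qquad \mathcal A_{u+1}=\operatorname{conv}\{g(f_1,\dots,f_t):g\in\mathcal D,\ f_j\in\mathcal A_u\}.\tag{4}$$
These classes increase with $u$. A weighted average of two inputs is a module of gain one, so their union is $\mathcal G_1$.

**Proposition 1.** *For $0<\varepsilon\le1$, every $f\in\mathcal G_1$ is within $\varepsilon$, in the uniform norm, of a member of $\mathcal A_Q$ with $Q=\lceil16t/\varepsilon^2\rceil$.*

## 3. Proofs of Theorems 2.1–2.3

### 3.1. Proof of Theorem 2.1

We use Assouad's method as in [3].

**Lemma 1.** *Let $0<\varepsilon\le1/4$, $M\ge44n\varepsilon^{2+\alpha}$ and $a'\ge a$. Suppose there are points $\boldsymbol x_0,\dots,\boldsymbol x_M$ such that for every $\sigma\in\{\pm1\}^M$ some $\eta_\sigma\in\mathcal G$ satisfies $\eta_\sigma(\boldsymbol x_0)=1/2+a'$ and $\eta_\sigma(\boldsymbol x_i)=1/2+\sigma_i\varepsilon$ for $i\ge1$. Then $\mathcal M_n(\mathcal G)\ge\varepsilon^{1+\alpha}/2$.*

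*Proof.* Put mass $\varepsilon^\alpha/M$ on each $\boldsymbol x_i$, $i\ge1$, and the rest on $\boldsymbol x_0$. The probability in Assumption 1 is at most $s^\alpha$ for $s<a$, and $C_0s^\alpha\ge1$ for $s\ge a$. So the assumption holds.

If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of the samples is at most $22n\varepsilon^{2+\alpha}/M\le1/2$. Their total variation distance is then at most $1/2$. Under the uniform prior on $\sigma$, every classifier therefore disagrees with $\sigma_i$ at $\boldsymbol x_i$ with probability at least $1/4$. Each disagreement costs $2\varepsilon^{1+\alpha}/M$. ∎

*A linear family.* We use the standard Hadamard construction for convex hulls. Let $m$ be a power of two, let $(2m)^k\le d$, and put $M=mk$. Consider the $(2m)^k$ vectors $v\in\{\pm1\}^M$ formed by concatenating $k$ signed columns of a Hadamard matrix of order $m$. Assign one feature to each $v$, with value $(1+v_i)/2$ at $\boldsymbol x_i$. Let all features of $\boldsymbol x_0$ equal $3/4$.

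The coefficients of a sign vector of length $m$ in the Hadamard basis have $\ell_2$ norm one, and so $\ell_1$ norm at most $\sqrt m$. The convex hull of a product is the product of the convex hulls. Hence, for $\varepsilon\le1/(2\sqrt m)$ and $\sigma\in\{\pm1\}^M$, the vector $2\varepsilon\sigma$ is a convex combination of the vectors $v$. By Carathéodory's theorem, $M+1$ of them suffice.

The same combination of features takes the values required in Lemma 1, with $a'=1/4$. It is computed by $\lceil\log_t(M+1)\rceil$ layers of weighted averages. These modules have gain one and Hölder norm two, as do the identity modules used to fill the remaining layers.

*Part (i).* Take $m=1$, $k=\lfloor\log_2d\rfloor$ and $\varepsilon=\min\{1/4,(k/(44n))^{1/(2+\alpha)}\}$.

*Part (ii).* Take $k=\lfloor\log d/\log n\rfloor$, let $m$ be the largest power of two not exceeding $(n/k)^{2/(4+\alpha)}$, and put $\varepsilon=1/(16\sqrt m)$. Then $(2m)^k\le n^k\le d$ and $M\le\sqrt{nk}<n\le t^{q+1}$. Also
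$$m^{(4+\alpha)/2}k\ge2^{-(4+\alpha)/2}n\ge44\cdot16^{-2-\alpha}n,$$
which is the condition of Lemma 1. This gives the second term.

For the first term, let $\psi$ be a smooth function supported in $(-1,1)^t$, with $0\le\psi\le1$ and $\psi(0)=1$. For $h\le1/4$, take $M\ge(4h)^{-t}$ points $y^i$ of a grid of spacing $2h$ in $[0,1/2]^t$. Consider the following functions of the first $t$ features:
$$\eta_\sigma(y)=\frac12+a\psi(4(y-\boldsymbol1))+ah^\beta\sum_i\sigma_i\psi\Big(\frac{y-y^i}{h}\Big).$$
The bumps have disjoint supports. For $a=a(t,\beta)$ small enough, these functions are modules of gain at most one and Hölder norm at most three. Lemma 1 applies with $\varepsilon=ah^\beta$ when $h$ is a small constant multiple of $n^{-1/(\beta(2+\alpha)+t)}$, and gives the term $n^{-s_0}$.

*Part (iii).* Let $\chi(y)=y+b\sin(2\pi(y-1/2))$, with $b>0$ so small that $2\pi b\le\min\{1,\kappa-1\}$ and the Hölder norm of $\chi$ is at most three. This is a nondecreasing module of gain at most $\kappa$. For $0\le z\le1/4$, it maps $1/2\pm z$ to $1/2\pm z'$ with $(1+4b)z\le z'\le2z$. It also maps $[3/4,1]$ into itself.

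Let $m$ be the largest power of two with $2m\le\min\{d,e^{cq}\}$, so that $m\ge44n$. Start from the linear family with $k=1$ and $\varepsilon=1/(8\sqrt m)$. Apply $\chi$ until the deviation from $1/2$ first lies in $[1/8,1/4]$. The total number of layers is at most
$$2+\log_2m+\frac{\log m}{2\log(1+4b)},$$
which is at most $q+1$ if $c$ is small enough. Lemma 1 gives the lower bound $8^{-1-\alpha}/2$. ∎

### 3.2. Proof of Theorem 2.2

For bounded $T\subset\mathbb R^m$, let $\mathfrak R(T)=\mathbb E\sup_{w\in T}\sum_i\sigma_iw_i$, where the $\sigma_i$ are independent random signs. This functional is monotone, additive over Minkowski sums, and unchanged by translations and convex hulls. If $T$ $\varepsilon$-shatters all $m$ coordinates, then $\mathfrak R(T)\ge m\varepsilon$. We also use three standard facts.

- **(R1)** If each $\phi_i:\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz, then $\mathfrak R(\{(\phi_i(w_i))_i:w\in T\})\le\lambda\mathfrak R(T)$ [15, Lemma 26.9].
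- **(R2)** If $T_1,\dots,T_N$ lie in a common cube of side $s$, then $\mathfrak R(\bigcup_kT_k)\le\max_k\mathfrak R(T_k)+s\sqrt{m\log N}$. This follows by centering the cube and applying the bounded differences inequality.
- **(R3)** If each $h_i$ is $\lambda$-Lipschitz for the Euclidean norm on its domain, then $\{(h_i(w_i^1,\dots,w_i^t))_i:w^j\in T_j\}$ has complexity at most $\sqrt2\lambda\sum_j\mathfrak R(T_j)$ [10].

A *$\rho$-cover* of $T\subset[0,1]^m$ is a subset of $[0,1]^m$ that has a point within $\rho$ of each member of $T$ in the maximum norm. The first lemma is a form of the covering bound of [1]. We prove it by the halving argument of [2], since the dependence on $m/V$ matters here.

**Lemma 2.** *Let $T\subset[0,1]^m$ and $\operatorname{fat}_\zeta(T)\le V$, with $V>0$. Then $T$ has a $2\zeta$-cover whose size has logarithm at most $2V\log^2\{e(1+1/\zeta)(1+m/V)\}$.*

*Proof.* Let $G$ be the set of multiples of $\zeta$ in $[0,1]$, and put $x^{-1}=|G|(1+m/V)$. For every $k\ge0$,
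$$\sum_{j\le k}\binom mj|G|^j\le x^{-k}(1+x|G|)^m\le x^{-k}e^V.\tag{5}$$
For $S\subset T$, let $\Pi(S)$ count the pairs $(I,\tau)$, with $I\subset\{1,\dots,m\}$ and $\tau\in G^I$, such that $S$ $\zeta$-shatters $I$ at the levels $\tau$. The empty pair counts if $S$ is nonempty. By (5), $\log\Pi(T)\le V\log(e/x)$.

For a coordinate $i$ and $z\in G$, put $S^\pm_z=\{w\in S:\pm(w_i-z)\ge\zeta\}$. A pair shattered by both of these sets does not contain $i$. Adding $i$ at level $z$ gives a pair that is shattered by $S$ and by neither set. Hence $\Pi(S_z^+)+\Pi(S_z^-)\le\Pi(S)$.

Let $z=z_i(S)$ be the smallest grid point with $\Pi(S_z^+)\le\Pi(S)/2$. It exists because $S_z^+$ is empty at the largest grid point. The preceding inequality at $z-\zeta$ shows that $\{w\in S:w_i\le z-2\zeta\}$ also has count at most $\Pi(S)/2$; if $z=0$, this set is empty.

To encode $w\in T$, start with $S=T$ and go through the coordinates in order, predicting $w_i$ by $z_i(S)$. If the error exceeds $2\zeta$, record $i$ and the value of $w_i$ rounded down to $G$. Then replace $S$ by whichever of the two sets above contains $w$. The record determines this set.

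Each record at least halves $\Pi(S)\ge1$, so there are at most $k=\log_2\Pi(T)$ records. They determine $w$ to within $2\zeta$. By (5), the logarithm of the number of possible lists of records is at most $V+k\log(1/x)\le2V\log^2(e/x)$. ∎

The next lemma is the main step. Once the inputs of a module are known to within $\rho$, the module can be imitated by scalar contractions at a strictly smaller tolerance. The output tolerance equals the input tolerance, so the error does not grow with depth.

**Lemma 3.** *Let $g$ be a module that is $\lambda_j$-Lipschitz in its $j$th variable, with $\lambda_1\ge\dots\ge\lambda_t\ge0$ and $\sum_j\lambda_j=1$. Let $z\in[0,1]^t$ and $\rho>0$, and put*
$$B=\{y\in[0,1]^t:\|y-z\|_\infty\le\rho\},\qquad\rho'=\Big(1-\frac1{2t}\Big)\rho.$$
*There are signs $s_j$ and $1$-Lipschitz functions $\phi_j:\mathbb R\to\mathbb R$ such that the recursion*
$$\Gamma_{t+1}=g(z),\qquad\Gamma_j(w)=\phi_j\big(s_j\lambda_jw_j+\Gamma_{j+1}(w)\big)\tag{6}$$
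*defines a $[0,1]$-valued function $\Gamma_{g,z}=\Gamma_1$ with*
$$y\in B,\quad\|w-y\|_\infty\le\rho'\quad\Longrightarrow\quad|\Gamma_{g,z}(w)-g(y)|\le\rho'.$$

*Proof.* Put $G_j(y)=g(z_1,\dots,z_{j-1},y_j,\dots,y_t)$, $\bar\lambda_j=\sum_{i\ge j}\lambda_i$ and $\tau_j=\bar\lambda_j\rho'$. We show by downward induction that $|\Gamma_j(w)-G_j(y)|\le\tau_j$ for all $y,w$ as in the statement. This is trivial for $j=t+1$.

Let $y,y'\in B$. If $y_j$ and $y'_j$ lie on the same closed side of $z_j$, then $\lambda_j\ge\bar\lambda_j/t$ gives
$$|G_j(y)-G_j(y')|\le\lambda_j\rho+2(\bar\lambda_j-\lambda_j)\rho\le2\tau_j.\tag{7}$$
Call $(y,y')$ *steep* if $G_j(y)-G_j(y')>2\tau_j$. By (7), the $j$th coordinates of a steep pair lie strictly on opposite sides of $z_j$.

All steep pairs have the same orientation. Indeed, suppose that $(y,y')$ and $(v,v')$ are steep, with $y_j>z_j>y'_j$ and $v_j<z_j<v'_j$. Then
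$$4\tau_j<[G_j(y)-G_j(v')]+[G_j(v)-G_j(y')],$$
which contradicts (7). So there is a sign $s_j$ with $s_j(y_j-z_j)>0>s_j(y'_j-z_j)$ for every steep pair.

Put $\ell(y)=s_j\lambda_jy_j+G_{j+1}(y)$. For a steep pair, the Lipschitz condition gives
$$G_j(y)\le G_{j+1}(y)+s_j\lambda_j(y_j-z_j),\qquad G_j(y')\ge G_{j+1}(y')+s_j\lambda_j(y'_j-z_j).$$
It follows that, for all $y,y'\in B$,
$$G_j(y)-G_j(y')\le\max\{2\tau_j,|\ell(y)-\ell(y')|\}.\tag{8}$$

Following McShane's extension formula [11], define the $1$-Lipschitz function
$$\phi_j(x)=\inf_{y'\in B}\big[G_j(y')+\max\{\tau_j,|x-\ell(y')|\}\big].$$
Suppose that $|x-\ell(y)|\le\tau_j$. Taking $y'=y$ gives $\phi_j(x)\le G_j(y)+\tau_j$. For every $y'$, the expression in brackets is at least
$$G_j(y')+\max\{2\tau_j,|\ell(y)-\ell(y')|\}-\tau_j\ge G_j(y)-\tau_j,$$
by (8). Thus $|\phi_j(x)-G_j(y)|\le\tau_j$.

By the induction hypothesis, $x=s_j\lambda_jw_j+\Gamma_{j+1}(w)$ is within $\lambda_j\rho'+\tau_{j+1}=\tau_j$ of $\ell(y)$. This completes the induction. Finally, truncate $\phi_1$ to $[0,1]$, which increases neither its Lipschitz constant nor the error. ∎

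Lemma 3 applies to every $g\in\mathcal D$, after increasing its Lipschitz bounds so that they sum to one and reordering its variables. We now use it to turn a cover of $\mathcal G_1$ into a finer one.

**Lemma 4.** *Fix $\boldsymbol x_1,\dots,\boldsymbol x_m$. Let $H(\rho)$ be the logarithm of the smallest size of a $\rho$-cover of the restriction of $\mathcal G_1$ to these points, and put $\bar H(\rho)=H(\rho)+\log d$. There is $L=L(t)$ such that for $0<\rho\le1/2$,*
$$\bar H\Big(\Big(1-\frac1{4t}\Big)\rho\Big)\le\rho^{-L}\log^2\Big(e+\frac m{\log d}\Big)\bar H(\rho).$$

*Proof.* Identify functions with their vectors of values. Let $\mathcal Z$ be a smallest $\rho$-cover, and put $\zeta=\rho/(16t)$ and $Q=\lceil16t/\zeta^2\rceil$. By the entropy bound for Lipschitz functions [9], $\mathcal D$ has a uniform $\zeta/Q$-net $\mathcal D^0\subset\mathcal D$ with $\log|\mathcal D^0|\le L(Q/\zeta)^t$.

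Define $\mathcal A_u^0\subset\mathcal G_1$ by (4), with $\mathcal D^0$ in place of $\mathcal D$. By induction, each member of $\mathcal A_u$ is within $u\zeta/Q$ of $\mathcal A_u^0$. By Proposition 1, each member of $\mathcal G_1$ is therefore within $2\zeta$ of $\mathcal A_Q^0$.

Put $S_0=\mathcal A_0$. Let $S_{u+1}\subset[0,1]^m$ be the convex hull of the union, over $g\in\mathcal D^0$ and $z^1,\dots,z^t\in\mathcal Z$, of the sets
$$\Big\{\big(\Gamma_{g,(z_i^1,\dots,z_i^t)}(w_i^1,\dots,w_i^t)\big)_{i\le m}:\ w^1,\dots,w^t\in S_u\Big\}.\tag{9}$$

We claim that every member of $\mathcal A_u^0$ is within $\rho'$ of $S_u$. Suppose this holds for $u$, and let $f_1,\dots,f_t\in\mathcal A_u^0$. Choose $w^j\in S_u$ within $\rho'$ of $f_j$. Since $f_j\in\mathcal G_1$, we can also choose $z^j\in\mathcal Z$ within $\rho$ of $f_j$. Lemma 3, applied at each point, shows that the vector in (9) is within $\rho'$ of $g(f_1,\dots,f_t)$. Convex combinations preserve this bound, which proves the claim.

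Now restrict to any set $I$ of $k$ coordinates. Applying (R1) and additivity along (6), each set (9) has complexity at most $\sum_j\lambda_j\mathfrak R(S_u|_I)=\mathfrak R(S_u|_I)$. Hence (R2) gives
$$\mathfrak R(S_Q|_I)\le\sqrt k\Big(\sqrt{\log(2d)}+Q\sqrt{\log|\mathcal D^0|+tH(\rho)}\Big).$$
If $I$ is $\zeta$-shattered, the left side is at least $k\zeta$. Therefore $\operatorname{fat}_\zeta(S_Q)\le V:=\rho^{-L}\bar H(\rho)$ for a suitable $L=L(t)$. Note that $V\ge\log d$.

Lemma 2 provides a $2\zeta$-cover of $S_Q$. It covers $\mathcal G_1$ with radius $\rho'+4\zeta=(1-1/(4t))\rho$, and its size satisfies the stated bound after increasing $L$. ∎

The last lemma converts covers into risk bounds by standard arguments.

**Lemma 5.** *Suppose that the restriction of $\mathcal G$ to any $n$ points has an $\varepsilon$-cover of size at most $e^H$, where $H\ge1$. Then, with $L=L(\alpha,C_0)$,*
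$$\sup_{\theta\in\Theta(\mathcal G)}\mathcal E_\theta(\widehat C_\varepsilon)\le L\big\{\varepsilon^{1+\alpha}+(H/n)^{(1+\alpha)/(2+\alpha)}\big\}.$$

*Proof.* We may assume $H\le n$. Write $\eta=\eta_\theta$, $m=\lfloor n/2\rfloor$ and $\Delta(f)=R_\theta(C_f)-R_\theta(C_\theta^*)$. Separation gives $|\mathcal S|\le e^H$. Maximality gives some $f_0\in\mathcal S$ with $|f_0-\eta|\le3\varepsilon$ at the first $m$ feature vectors. Let $p_0$ be the probability, given these vectors, that $|f_0-\eta|>5\varepsilon$ at a new point.

Let $s\ge8/m$ and draw $m$ further independent points. If $p_0>s$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $ms/2$ of them have $|f_0-\eta|>5\varepsilon$. In that case some member of an $\varepsilon$-cover on the $2m$ points is within $4\varepsilon$ of $\eta$ at all original points, and is farther than $4\varepsilon$ at $ms/2$ or more new points. Under random swaps of the $m$ pairs, this has probability at most $2^{-ms/2}$ for each member of the cover. Hence $\mathbb P(p_0>s)\le2e^H2^{-ms/2}$, and $\mathbb Ep_0\le LH/n$.

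Where $C_{f_0}\ne C_\theta^*$, we have $|\eta-1/2|\le|f_0-\eta|$. It follows that
$$\mathbb E\Delta(f_0)\le10\varepsilon\,C_0(5\varepsilon)^\alpha+LH/n.$$

Let $\widehat\Delta$ be the empirical version of $\Delta$ on the second part. For every $s>0$, Assumption 1 gives $\mathbb P(C_f\ne C_\theta^*)\le C_0s^\alpha+\Delta(f)/(2s)$. So each summand of $\widehat\Delta(f)$ has variance at most $L\Delta(f)^{\alpha/(1+\alpha)}$. Condition on the first part. By Bernstein's inequality, a union bound and Young's inequality, with probability at least $1-e^{-x}$,
$$\max_{f\in\mathcal S}\{\Delta(f)-2\widehat\Delta(f)\}\le L\Big(\frac{H+x}n\Big)^{\frac{1+\alpha}{2+\alpha}}+L\frac{H+x}n.$$
The selected function $f$ has $\widehat\Delta(f)\le\widehat\Delta(f_0)$, and $\mathbb E\widehat\Delta(f_0)=\mathbb E\Delta(f_0)$. Integrating over $x$ completes the proof. ∎

*Proof of Theorem 2.2.* Suppose that $\mathcal G_1$ $\varepsilon$-shatters $m\ge1$ points, so that $\varepsilon\le1/2$. On these points, $H(\varepsilon/2)\ge m\log2$ and $H(1/2)=0$. At most $4t\log(1/\varepsilon)+1$ applications of Lemma 4 lead from radius $1/2$ to radius at most $\varepsilon/2$. With $x=\log(2/\varepsilon)$ and $y=\log(e+m/\log d)$, this gives
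$$y\le Lx(x+\log y)\le Lx(x+\sqrt y).$$
Hence $y\le L'x^2$, which is (2) for $A=1$.

For general $A$, put $A_u=\prod_{k<u}\kappa_k$. Replace each module $g$ in layer $u$ by
$$y\mapsto g(\min\{A_uy_1,1\},\dots,\min\{A_uy_t,1\})/A_{u+1}.\tag{10}$$
The new modules have gain at most one, and the outputs of layer $u$ are divided by $A_{u+1}\le A$. Therefore $\mathcal G_A/A\subset\mathcal G_1$, and (2) follows.

Finally, put $\mu=n/\log d$. By (2) and Lemma 2, Lemma 5 applies with
$$H=\exp\{L\log^2(2A/\varepsilon)\}\log^2(e+\mu)\log d.$$
Take $c=(2L)^{-1/2}$ and $\varepsilon=2A\exp(-c\sqrt{\log\mu})$. If $\varepsilon>1$, then (3) is trivial. Otherwise $H/n\le\mu^{-1/2}\log^2(e+\mu)$, and Lemma 5 with $\alpha=0$ and $C_0=1$ gives (3). ∎

### 3.3. Proof of Theorem 2.3

We use Theorem 2.2 at a single coarse scale, on which smooth modules are almost linear. Constants $L$ may depend on the parameters listed in the theorem. Put
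$$\gamma=t/\beta,\qquad p=\max\{2,\gamma\},\qquad b=\min\{\beta,2\}-1,\qquad\rho=(q+2)^{-1/b}.$$
Write $\Lambda$ for any quantity of the form $\exp\{L\log^2(q+2)\}$.

Let $\mathcal H_u$ be the set of modules allowed in layer $u$. Define $\mathcal F_0=\operatorname{conv}\{x_1,\dots,x_d\}$ and
$$\mathcal F_{u+1}=\operatorname{conv}\{g(f_1,\dots,f_t):g\in\mathcal H_u,\ f_j\in\mathcal F_u\}.$$
Then $\mathcal F_{q+1}$ contains both classes in the theorem. By (10) and the convexity of $\mathcal G_1$, we have $\mathcal F_u/A\subset\mathcal G_1$.

Fix $m$ points, and let $\mathfrak R_u$ be the complexity of $\mathcal F_u$ on them. By (2) and Lemma 2, $\mathcal F_u$ has a $\rho$-cover $\mathcal Z$ with $\log|\mathcal Z|\le\Lambda\log^2(2m)\log d$.

Put $\delta_k=2^{-k}\rho^{1+b}$, and let $k_1$ be the first $k\ge0$ with $\delta_k\le m^{-1/p}$. By the entropy bound for Hölder balls [9], $\mathcal H_u$ has uniform $\delta_k$-nets $\mathcal N_k\subset\mathcal H_u$ with $\log|\mathcal N_k|\le L\delta_k^{-\gamma}$. Choosing nearest points $g^k\in\mathcal N_k$, write
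$$g=g^0+\sum_{k=1}^{k_1}(g^k-g^{k-1})+(g-g^{k_1}).$$
We bound the contribution of each term to $\mathfrak R_{u+1}$.

*The first term.* Fix $g^0$ and $z^1,\dots,z^t\in\mathcal Z$, and restrict each $f_j$ to lie within $\rho$ of $z^j$. At the $i$th point, with $z_i=(z_i^1,\dots,z_i^t)$, split $g^0(y)$ into $\nabla g^0(z_i)\cdot y$ and a remainder. By (R1), the linear part contributes at most $\sum_j\lambda_j(g^0)\mathfrak R_u\le\kappa_u\mathfrak R_u$.

The gradient of $g^0$ is $b$-Hölder, so the remainder is $L\rho^b$-Lipschitz on the relevant box. By (R3), it contributes at most $L\rho^b\mathfrak R_u$. By (R2), the union over $g^0$ and the $z^j$ adds at most $\Lambda\log(2m)\sqrt{m\log d}$.

*The increments.* The function $h=g^k-g^{k-1}$ has $\|h\|_\infty\le3\delta_k$ and a $b$-Hölder gradient. A difference quotient with step $\delta_k^{1/(1+b)}/2$ gives $\|\partial_jh\|_\infty\le L\delta_k^{b/(1+b)}$. By (R3) and (R2), the $k$th increments contribute at most
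$$L\delta_k^{b/(1+b)}\mathfrak R_u+L\sqrt m\,\delta_k^{1-\gamma/2}.$$
Their sum over $1\le k\le k_1$ is at most $L\rho^b\mathfrak R_u+Lm^{1-1/p}\log(2m)$.

*The last term.* It contributes at most $m\delta_{k_1}\le m^{1-1/p}$.

Together, these bounds give
$$\mathfrak R_{u+1}\le\Big(\kappa_u+\frac L{q+2}\Big)\mathfrak R_u+\Lambda\log(2m)\big(\sqrt{m\log d}+m^{1-1/p}\big).$$
Every partial product of the factors multiplying $\mathfrak R_u$ is at most $Ae^L$, and $\mathfrak R_0\le\sqrt{m\log d}$. Hence
$$\mathfrak R_{q+1}\le\Lambda\log(2m)\big(\sqrt{m\log d}+m^{1-1/p}\big).$$

If $m\le n$ points are $\varepsilon/2$-shattered, with $\varepsilon\le1$, the left side is at least $m\varepsilon/2$. So $m\le\Lambda(\log n)^p(\varepsilon^{-2}\log d+\varepsilon^{-\gamma})$. Choose
$$\varepsilon=\max\big\{n^{-1/(2+\alpha+\gamma)},\ (\log d/n)^{1/(4+\alpha)}\big\}\in[n^{-1/2},1].$$
By Lemma 2, Lemma 5 applies with $H/n\le\Lambda(\log n)^{p+2}\varepsilon^{2+\alpha}$. This proves the theorem. ∎

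### 3.4. Proof of Proposition 1

Unfold $f$ into a finite tree, with features at the leaves and a module $g_v\in\mathcal D$ at each internal node $v$. Let $f_v$ be the function computed at $v$. When $v$ is fixed, we index its children by $j=1,\dots,t$, and choose Lipschitz bounds $\lambda_j$ for $g_v$ with $\sum_j\lambda_j=1$.

Put $I_v=[0,1]$ at a leaf. At an internal node, put
$$I_v=g_v\Big(\prod_jI_j\Big),\qquad D_v=\sum_j\lambda_j|I_j|-|I_v|\ge0.$$
Each $I_v$ is a compact interval that contains the range of $f_v$. Let $\delta=\varepsilon/2$.

*Step 1: a module that loses little range is almost linear.* Fix $v$ and write $g=g_v$, $D=D_v$ and $B=\prod_jI_j=\prod_j[a_j,b_j]$. Let $y^+$ and $y^-$ maximize and minimize $g$ on $B$. Reflecting coordinates if necessary, assume that $y_j^+\ge y_j^-$ for all $j$.

Put $r(y)=\sum_j\lambda_jy_j-g(y)$. Its slopes in coordinate $j$ lie in $[0,2\lambda_j]$. Since $|I_v|\le\sum_j\lambda_j(y_j^+-y_j^-)$, we have
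$$\sum_j\lambda_j\{(b_j-y_j^+)+(y_j^--a_j)\}\le D.$$
Thus $g(b_1,\dots,b_t)-g(a_1,\dots,a_t)\ge|I_v|-D$, and the monotone function $r$ has oscillation at most $2D$ on $B$.

Extend $r$ to $\mathbb R^t$ by composing it with the projection onto $B$. This preserves its slope bounds and its oscillation. Redefine $g$ outside $B$ as $\sum_j\lambda_jy_j-r(y)$. It remains $\lambda_j$-Lipschitz in coordinate $j$.

*Step 2: smoothing without accumulation of error.* Let $J=\{j:\lambda_j\delta\ge4D\}$. Let $U$ have independent coordinates, uniform on $[-\delta/2,\delta/2]$ for $j\in J$ and zero otherwise. Define
$$\widetilde r(w)=\mathbb Er(w+U),\qquad\widetilde g(w)=\sum_j\lambda_jw_j-\widetilde r(w).$$
We claim that
$$\|w-y\|_\infty\le\delta\quad\Longrightarrow\quad|\widetilde g(w)-g(y)|\le\delta.\tag{11}$$
Let $y'$ agree with $y$ on $J$ and with $w$ off $J$. Then $|g(y')-g(y)|\le\delta\sum_{j\notin J}\lambda_j$, and
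$$\widetilde g(w)-g(y')=\sum_{j\in J}\lambda_j(w_j-y_j)-[\widetilde r(w)-r(y')].$$
If $w_j-y_j\ge\delta/2$ for all $j\in J$, the bracket is nonnegative by monotonicity. Otherwise the sum is at most $\delta\sum_{j\in J}\lambda_j-2D$, while the bracket is at least $-2D$. In both cases $\widetilde g(w)-g(y')\le\delta\sum_{j\in J}\lambda_j$. The lower bound is symmetric, and (11) follows.

Replace every $g_v$ by $\widetilde g_v$, and let $\widetilde f_v$ be the resulting functions. By (11) and induction, $\|\widetilde f_v-f_v\|_\infty\le\delta$ at every node.

*Step 3: separating the nonlinear part.* Put $\pi_j=\min\{\lambda_j,4D/\delta\}$. The slopes of $\widetilde r$ in coordinate $j$ are at most $2D/\delta$ for $j\in J$, and at most $2\lambda_j$ otherwise. So they lie in $[0,2\pi_j]$. Undoing the reflections, we obtain signs $s_j$ with
$$\widetilde g_v(w)=\sum_j(\lambda_j-\pi_j)s_jw_j+N_v(w),$$
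where $N_v$ is $\pi_j$-Lipschitz in coordinate $j$.

*Step 4: truncation.* Put $h_{v,-1}\equiv1/2$ at every node. For $k\ge0$, put $h_{v,k}=f_v$ at a leaf, and
$$h_{v,k}=\sum_j(\lambda_j-\pi_j)s_jh_{j,k}+N_v(h_{1,k-1},\dots,h_{t,k-1})$$
at an internal node.

By induction on the tree, $h_{v,k}\in\mathcal A_k+\mathbb R$ for all $k\ge0$. Indeed, this set is convex and symmetric, and contains the constants. The last term above is constant if $k=0$ or if $\pi=\sum_j\pi_j$ vanishes. Otherwise, on any translate of the unit cube, $N_v/\pi$ has gain and oscillation at most one, and so is a translate of a member of $\mathcal D$ plus a constant. The last term then belongs to $\pi(\mathcal A_k+\mathbb R)$.

Let $e_{v,k}=\|h_{v,k}-\widetilde f_v\|_\infty$ and $E_v=\sum_{k=0}^{Q-1}e_{v,k}$. We have $e_{v,-1}\le1$ and
$$e_{v,k}\le\sum_j(\lambda_j-\pi_j)e_{j,k}+\sum_j\pi_je_{j,k-1}.$$
Summing over $k$ gives
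$$E_v\le\sum_j\lambda_jE_j+\frac{4tD_v}\delta.$$
At a leaf, $E_v=0=1-|I_v|$. At an internal node, $\sum_j\lambda_j(1-|I_j|)+D_v=1-|I_v|$. Induction therefore gives $E_v\le(4t/\delta)(1-|I_v|)$ at every node.

At the root, some $k<Q$ thus has $e_{v,k}\le4t/(\delta Q)\le\varepsilon/2$, and so $\|h_{v,k}-f\|_\infty\le\varepsilon$. Truncating $h_{v,k}$ to $[0,1]$ does not increase this error, and yields a member of $\mathcal A_{k+1}\subset\mathcal A_Q$. ∎
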